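# Nonparametric estimation for subordinators in symmetric noise of unknown distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The increments of a subordinator are observed with additive symmetric errors. The error law is unknown, and neither replicates nor a sample of errors is available. We estimate the jump density, the drift and the density of the increments from the phase of the empirical characteristic function.

We determine the minimax rates when the Lévy density is $\beta e^{-x}/x$ plus an integrable Hölder function, the observations have finite variance and a bounded density, and the characteristic function of the errors has a polynomial or exponential lower bound. In the polynomial case the total decay exponent must exceed $1$, or $3/2$ for the drift.

For the jump density, knowing the error law improves the rate exactly when the exponential order of the errors exceeds $1$. For the increment density under polynomially decaying errors, it does so exactly when $\beta>3$. The upper bounds also give the classical deconvolution rates for nonincreasing densities of Hölder index larger than one.

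## 1 Introduction

Subordinators model cumulative quantities such as claims, inflow and wear. When such a process is sampled at a fixed frequency, recovering its jump measure is a nonlinear inverse problem, studied in [3, 14, 20]. Kappus [9, 10] treats linear functionals of the jump measure for processes of finite variation. The difficulty of that problem is governed by an unknown characteristic function, and she points out that deconvolution with an unknown error law shares this feature.

Here the two difficulties occur together: the increments are contaminated, and the law of the contamination is unknown. There are two main ways of dealing with an unknown error law.

The first uses additional data, such as a sample of pure errors [4, 13].

The second uses structure. The error law may be known up to scale [2] or on a frequency interval [12], or a multivariate error may have independent components [8]. For a univariate error that is symmetric but otherwise unspecified, Delaigle and Hall [5] observed that the phase of the characteristic function survives contamination. They identify the signal as the law of least variance with that phase; see [15] for heteroscedastic errors. Florens, Simar and Van Keilegom [7] estimate the endpoint of a one-sided signal from odd cumulants, within a flexible parametric family. We are not aware of minimax rates for a nonparametric signal in this setting.

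The paper is arranged as follows. Section 2 introduces the model and the estimators, and gives a nonasymptotic risk bound and the minimax rates. The bound also covers signed Lévy measures. This turns it into a result on density deconvolution, which applies in particular to smooth nonincreasing densities with an unknown endpoint.

Section 3 compares these rates with those available when the error law is known, and establishes the two thresholds stated in the abstract. Section 4 contains the proofs.

The method rests on the fact that the characteristic exponent of a subordinator is analytic in a half-plane, so that its imaginary part determines its real part. In signal processing this is minimum phase reconstruction [18]. The statistical obstacle is that the reconstruction involves all frequencies, while the data reveal only a bounded range. We extrapolate by fitting the asymptotic expansion of the phase, with weights of the kind used in [1, 19]. The extrapolation error produces the threshold $\beta=3$. A lower bound in which signal and noise are perturbed together shows that this error cannot be avoided.

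## 2 Nonparametric estimation from the phase

### 2.1 Statistical model and assumptions

We observe
$$Y_j=Z_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where all $2n$ summands are independent. Write $\mathcal Fg(u)=\int e^{iux}g(x)\,dx$. For $s>0$, let $\langle s\rangle$ be the largest integer strictly below $s$. The space $C^s$ consists of the functions whose derivatives up to order $\langle s\rangle$ are bounded, the last one being Hölder continuous of order $s-\langle s\rangle$.

**2.1 Assumptions.**

**(A1)** The $Z_j$ have the common characteristic function $\varphi=e^\Psi$, where
$$\Psi(u)=i\tau u+\int_{(0,\infty)}(e^{iux}-1)\,\nu(dx),\qquad \tau\ge0,\qquad \tau+\int(x\wedge1)\,|\nu|(dx)\le R .$$

**(A2)** Each $\varepsilon_j$ is symmetric about zero. The laws of the $\varepsilon_j$ may differ.

**(A3)** The average of the laws of $Y_1,\dots,Y_n$ has second moment at most $R$ and a Lebesgue density bounded by $R$.

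For $\nu\ge0$, the $Z_j$ are the increments of a subordinator with drift $\tau$ and Lévy measure $\nu$, with the sampling interval as unit of time. We also admit signed $\nu$, provided $e^\Psi$ is a characteristic function. Such laws are called quasi-infinitely divisible; see [11], and [17] for their estimation from direct observations.

We use one of two smoothness conditions.

**(S1)** On $(y/2,2y)$, the measure $\nu$ has a density of $C^s$-norm at most $R$.

**(S2)** We have $\tau\le1$, and $\nu$ has the density
$$\nu(x)=\beta e^{-x}/x+\sigma(x),\qquad 0\le\beta\le R,\qquad \|\sigma\|_{C^s[0,\infty)}+\|\sigma\|_{L^1}\le R .$$

Under (S2), $|\varphi(u)|\asymp(1+|u|)^{-\beta}$, and $Z_1$ has a continuous density $f$ on $(\tau,\infty)$. If $\beta\ge1$, the observations automatically have a bounded density.

Let $\eta$ be the average characteristic function of the errors, and put $\varphi_Y=\varphi\eta$. Since $\eta$ is real, $\varphi_Y$ carries the phase of the signal,
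$$\theta(u):=\operatorname{Im}\Psi(u)=\tau u+\int\sin(ux)\,\nu(dx).$$

**2.2 Proposition.** *Under (A1) and (A2), if $\eta$ vanishes on no interval, then $\varphi_Y$ determines $\tau$, $\nu$ and $\eta$.*

The next result describes which densities with a jump at the endpoint are covered. Let $\mathcal D_s$ be the set of probability densities $f\in C^{s+1}[0,\infty)$ with $f'\in L^1$ and $f(0)>0$.

**2.3 Proposition.** *Let $f\in\mathcal D_s$.*

*(i) If $\mathcal Ff$ has no zero in the closed upper half-plane, then for $\tau\in[0,1]$ the density $f(\cdot-\tau)$ satisfies (A1) and (S2) with $\beta=1$ and some $R$. Every nonincreasing $f\in\mathcal D_s$ has this property.*

*(ii) Suppose that $\mathcal Ff$ has a zero in the open upper half-plane and that $f(x)\asymp(1+x)^{-4}$. Then there are $f_1\in\mathcal D_s\setminus\{f\}$ and symmetric densities $q,q_1$ with positive characteristic functions such that $f*q_1=f_1*q$.*

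### 2.2 Estimation procedure and risk bounds

Under (S2) and (A3), the real part of $\Psi$ is given by the Kramers–Kronig relation
$$\operatorname{Re}\Psi=H\theta,\qquad Hg(u):=\text{p.v.}\!\int_0^\infty k(u,v)g(v)\,dv, \tag{2.1}$$
where
$$k(u,v)=\frac{2u^2}{\pi v(v^2-u^2)}=\frac1\pi\Big(\frac1{v-u}+\frac1{v+u}-\frac2v\Big). \tag{2.2}$$
Indeed, $\Psi(z)-i\tau z$ is analytic in the upper half-plane, continuous up to the boundary and of logarithmic growth. It is continuously differentiable on $\mathbb R$ and vanishes at zero. Apply Cauchy's theorem with the kernel $1/(z-u)-1/z$, take imaginary parts, and note that $H$ annihilates $v\mapsto v$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $J=\lceil s\rceil+1$, and fix real $w_0,\dots,w_J\in C_c^\infty(1,2)$ with
$$\int w_j(t)t^{1-l}\,dt=1\{j=l\},\qquad 0\le j,l\le J.$$
Put $\mathbb M=\{1,2,4,\dots\}$ and $\hat\varphi(u)=n^{-1}\sum_je^{iuY_j}$.

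**2.4 Definition.** Let $\hat m$ be the largest $m\in\mathbb M$ such that
$$\sqrt n\min_{0\le u\le8m}|\hat\varphi(u)|\ge m^{s+1/2}. \tag{2.3}$$
If there is none, all estimators are zero. Otherwise write $m=\hat m$, and let $\hat\theta$ be the continuous argument of $\hat\varphi$ on $[-8m,8m]$ with $\hat\theta(0)=0$. Extend the phase to all $v>0$ by
$$\tilde\theta(v)=\chi\Big(\frac v{4m}\Big)\hat\theta(v)+\Big(1-\chi\Big(\frac v{4m}\Big)\Big)\sum_{j=0}^J\hat c_jv^{1-j},\qquad \hat c_j=m^{j-2}\int w_j(u/m)\hat\theta(u)\,du .$$
Define $\hat\tau=\hat c_0$ and
$$\hat\nu(y)=\frac2\pi\int_0^\infty\chi(u/m)\sin(uy)\hat\theta(u)\,du,$$
$$\hat f(y)=\frac1{2\pi}\int\chi(u/m)e^{-iuy}\exp\big(i\hat\theta(u)+\min\{H\tilde\theta(u),1\}\big)\,du .$$
Finally, truncate each estimator to $[-L,L]$, where $L$ bounds the modulus of its target.

The construction uses $s$ and $L$. It uses neither $\beta$ nor any information on the errors. Its risk is expressed through
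$$a(u)=\min_{0\le v\le u}|\varphi_Y(v)|,\qquad r_n(b)=\int_0^\infty\frac{(1+u)^{-2b}}{n\,a(u)^2+(1+u)^{2s+1}}\,du .$$

**2.5 Theorem.** *Assume (A1)–(A3). The following bounds hold for every $n$, with $C$ depending only on $R,s,y,L$ and the fixed functions $\chi,w_j$.*

*(i) Under (S1), for $y>0$,*
$$\mathbb E|\hat\nu(y)-\nu(y)|^2\le C\,r_n(0).$$

*(ii) Under (S2), for $y>1$,*
$$\mathbb E|\hat\tau-\tau|^2\le C\,r_n(2),\qquad \mathbb E|\hat f(y)-f(y)|^2\le C\,r_n(\beta\wedge3).$$

The bounds involve the actual error laws, and no logarithm is lost in choosing $\hat m$. For a fixed $\eta$, they tend to zero only if $\eta$ has no real zero.

### 2.3 Rates of convergence

**2.6 Definition.** Fix $\beta,\gamma\ge0$, $s,c>0$, $\rho\in[0,2]$ and $y>1$. Let $\mathcal P$ be the class of models with identically distributed errors that satisfy (A1)–(A3), (S2) with this $\beta$, and
$$|\eta(u)|\ge R^{-1}(1+|u|)^{-\gamma}e^{-c|u|^\rho},\qquad u\in\mathbb R.$$
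For a target $T\in\{\nu(y),\tau,f(y)\}$, put
$$\mathcal R_n(T)=\inf_{\hat T}\sup_{\mathcal P}\mathbb E|\hat T-T|^2 .$$

**2.7 Theorem.** *Let $R$ be sufficiently large. If $\rho=0$, assume $\beta+\gamma>1$, and for the target $\tau$ assume $\beta+\gamma>3/2$. Then $\mathcal R_n(T)$ has the exact order given in the table, and the estimators of Definition 2.4 attain it.*

| $T$ | $\rho=0$ | $\rho>0$ |
|---|---|---|
| $\nu(y)$ | $n^{-\frac{2s}{2s+2\beta+2\gamma+1}}$ | $(\log n)^{-\frac{2s}\rho}$ |
| $\tau$ | $n^{-\frac{2s+4}{2s+2\beta+2\gamma+1}}$ | $(\log n)^{-\frac{2s+4}\rho}$ |
| $f(y)$ | $n^{-\frac{2s+2(\beta\wedge3)}{2s+2\beta+2\gamma+1}}$ | $(\log n)^{-\frac{2s+2(\beta\wedge3)}\rho}$ |

*The same holds if $\mathcal P$ is restricted to subordinators.*

**Examples.** Assumption (A3) is in force throughout.

(i) Gamma processes satisfy (S2), also after adding a compound Poisson process whose jump density lies in $C^s[0,\infty)$. For $\gamma=\rho=0$, the first row has the exponent obtained in [9] for uncontaminated observations.

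(ii) Tempered $\alpha$-stable subordinators satisfy (S1). If $\eta$ has a polynomial lower bound, Theorem 2.5 gives the rate $(\log n)^{-2s/\alpha}$ for $\nu(y)$.

(iii) Let the signal have a nonincreasing density in $\mathcal D_s$, shifted by an unknown $\tau\in[0,1]$, and write $t=s+1$ for its smoothness. The squared risk of $\hat f(y)$ is $O(n^{-2t/(2t+2\gamma+1)})$ for $\rho=0$ and $O((\log n)^{-2t/\rho})$ for $\rho>0$. These are Fan's rates [6] for deconvolution with a known error law.

(iv) Suppose the levels of a subordinator are recorded with i.i.d. errors, which need not be symmetric. Differences of such errors are symmetric, so Theorem 2.5 applies to every second increment.

## 3 The price of an unknown error law

### 3.1 The problem at hand

A statistician who is told the error law faces the risk
$$\mathcal R_n^0(T)=\sup_\eta\ \inf_{\hat T}\ \sup_{(\tau,\nu):\,(\tau,\nu,\eta)\in\mathcal P}\mathbb E|\hat T-T|^2 .$$
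Clearly $\mathcal R_n^0(T)\le\mathcal R_n(T)$. We ask when the two have the same order.

### 3.2 Some heuristics

This subsection is motivation only and is not used in the proofs.

The phase is the transform of the odd extension of $\nu$. The variance $\int x^2\nu(dx)$ pairs this extension with $x|x|$, which is not smooth at zero. If frequencies up to $m$ are visible, the variance of the signal therefore remains uncertain by $m^{-s-3}$, and the noise can absorb the difference. A change of variance moves $f(y)$ by a multiple of $f''(y)$. This effect exceeds the ordinary smoothing error $m^{-s-\beta}$ when $\beta>3$.

With a known error law, the data reveal all of $\varphi$ on a frequency interval, and $\varphi$ can be continued analytically. The phase alone admits no such continuation. For the jump density, continuation extends the useful range when the interval is much shorter than $\log n$, which is the case $\rho>1$.

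### 3.3 Comparison of the minimax risks

**3.1 Theorem.** *Under the assumptions of Theorem 2.7, the following hold for $\mathcal P$ and for its restriction to subordinators.*

*(i) $\mathcal R_n^0(\nu(y))\asymp\mathcal R_n(\nu(y))$ if and only if $\rho\le1$. For $\rho>1$,*
$$\mathcal R_n^0(\nu(y))=O\big((\log n)^{-2s\lambda}\big)\quad\text{for every }\lambda<\frac{1+\rho}{2\rho}.$$

*(ii) For $\rho=0$, $\mathcal R_n^0(\tau)\asymp\mathcal R_n(\tau)$.*

*(iii) For $\rho=0$,*
$$\mathcal R_n^0(f(y))\asymp n^{-\frac{2s+2\beta}{2s+2\beta+2\gamma+1}} .$$
*Thus $\mathcal R_n^0(f(y))\asymp\mathcal R_n(f(y))$ if and only if $\beta\le3$. For $\beta>3$, the loss is a power of $n$.*

For $\rho>0$, we make no claim about the known-noise risks of $\tau$ and $f(y)$.

## 4 Proofs

### 4.1 Proofs of the results of Section 2.1

*Proof of Proposition 2.2.* Suppose that $\varphi\eta=\varphi_1\eta_1$. On the dense set $\{\eta\ne0\}$ the ratio $\varphi/\varphi_1$ is real, so $\theta-\theta_1\in\pi\mathbb Z$ there. Continuity gives $\theta=\theta_1$. For each $t$, the function $2\theta(u)-\theta(u+t)-\theta(u-t)$ is the sine transform of the finite measure $2(1-\cos tx)\nu(dx)$. Hence $\nu=\nu_1$, then $\tau=\tau_1$, and finally $\eta=\eta_1$. ∎

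*Proof of Proposition 2.3.* (i) We may take $\tau=0$. Integration by parts gives
$$(1-iz)\mathcal Ff(z)=f(0)\big(1+\mathcal Fr(z)\big),\qquad r=(f+f')/f(0)\in L^1\cap C^s[0,\infty).$$
By the Paley–Wiener theorem [16], $\delta_0+r$ is invertible in the convolution algebra $\mathbb C\delta_0\oplus L^1(0,\infty)$ whenever $1+\mathcal Fr$ has no zero in the closed upper half-plane. Thus $\delta_0+e^{-tx}r(x)$, $0\le t\le\infty$, is a path of invertible elements that ends at the identity. In a commutative Banach algebra, elements connected to the identity in this way are exponentials. Therefore $1+\mathcal Fr=\exp\mathcal F\sigma$ for some $\sigma\in L^1(0,\infty)$. By uniqueness of the continuous logarithm vanishing at infinity, $\sigma$ is real. This is the representation in (S2) with $\beta=1$.

It remains to prove that $\sigma\in C^s[0,\infty)$. For a polynomial $p$, put $g=\sigma-pe^{-x}$ on $[0,\infty)$ and write $\exp\mathcal Fg=1+\mathcal Fr_1$. The convolution exponential of $-pe^{-x}$ is $\delta_0$ plus a function on $[0,\infty)$ whose derivatives all decay exponentially. Hence $r_1\in L^1\cap C^s[0,\infty)$.

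Moreover, $r_1^{(j)}(0)$ equals $-(pe^{-x})^{(j)}(0)$ plus terms involving only $r$ and lower derivatives of $pe^{-x}$. We can therefore choose $p$ so that $r_1^{(j)}(0)=0$ for $j\le\langle s\rangle$. Extended by zero, $r_1$ then belongs to $C^s(\mathbb R)$.

Subtract an integrable band-limited function from $r_1$ to obtain $r_2\in C^s(\mathbb R)$ with $\|r_2\|_{L^1}<1/2$. The series $\sum_{k\ge1}(-1)^{k-1}r_2^{*k}/k$ converges in $L^1\cap C^s(\mathbb R)$, and its transform equals $\mathcal Fg$ outside a bounded interval. It thus differs from $g$ by an integrable band-limited function, so $g\in C^s(\mathbb R)$.

If $f$ is nonincreasing, then $|\mathcal F(f')(z)|<\int|f'|=f(0)$ for $\operatorname{Im}z\ge0$, $z\ne0$. Hence $-iz\mathcal Ff(z)=f(0)+\mathcal F(f')(z)\ne0$ for these $z$.

(ii) Let $z_0$ be the zero. Then $-\bar z_0$ is a zero too. Let $P$ be the monic polynomial with simple roots at the points of $\{\pm z_0,\pm\bar z_0\}$. It is even and positive on $\mathbb R$. Write $u^2/P(u)=\mathcal F\mu(u)$. The symmetric signed measure $\mu$ has mass zero. It consists of a possible atom at zero and an exponentially decaying density that is smooth on each closed half-line.

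The poles of $\mathcal F\mu$ in the upper half-plane are cancelled by zeros of $\mathcal Ff$, so $f*\mu$ vanishes on $(-\infty,0)$. Also $|f*\mu|\lesssim f$. With
$$q(x)=\tfrac2\pi(1+x^2)^{-2},\qquad \mathcal Fq(u)=(1+|u|)e^{-|u|},$$
we likewise have $|q*\mu|\lesssim q$. For small $t>0$, the densities $f_1=f+t\,f*\mu$ and $q_1=q+t\,q*\mu$ have the required properties. ∎

### 4.2 Proof of Theorem 2.5

Throughout, $0\le b\le3$, and sums over $V$ and $W$ range over $\mathbb M$.

#### 4.2.1 Preliminaries

Put $\xi=\hat\varphi-\varphi_Y$. On a unit interval, $\sup|\xi|\le\int(|\xi|+|\xi'|)$, and by (A3) the right side has mean at most $(1+\sqrt R)/\sqrt n$. The bounded differences inequality and a union bound give
$$\mathbb P\Big(\sqrt n\sup_{0\le u\le U}|\xi(u)|>1+\sqrt R+t\Big)\le(U+1)e^{-t^2/2}. \tag{4.1}$$

Let $m_*$ be the largest $m\in\mathbb M$ with $\sqrt n\,a(8m)\ge2m^{s+1/2}$. Integrating over $[16m_*,32m_*]$ shows that $r_n(b)\gtrsim m_*^{-2s-2b}$. If $m_*$ does not exist or lies below a fixed constant, then $r_n(b)\gtrsim1$, and the theorem follows from the truncation to $[-L,L]$. Otherwise, by (4.1), the event
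$$\Omega=\Big\{\sqrt n\sup_{0\le u\le128m_*}|\xi(u)|\le m_*^{s+1/2}/3\Big\}$$
satisfies $\mathbb P(\Omega^c)\lesssim m_*e^{-m_*/72}\lesssim r_n(b)$.

On $\Omega$, condition (2.3) holds for $m_*$. It fails for $32m_*$ and all larger $m$, because
$$\sqrt n\min_{0\le u\le16m_*}|\hat\varphi(u)|<\big(2\cdot2^{s+1/2}+\tfrac13\big)m_*^{s+1/2}\le(32m_*)^{s+1/2}.$$
So $\hat m$ takes at most five values on $\Omega$. Fix one such value $m$, and write
$$\Omega_m=\Omega\cap\{\hat m=m\},\qquad N_p(X)=\big(\mathbb E[|X|^p1_{\Omega_m}]\big)^{1/p}.$$
It suffices to bound $N_2$ of the errors of the untruncated estimators.

Since $\Omega_m$ is not empty, $\sqrt n\,a(8m)\ge\frac23m^{s+1/2}$. For $V\le8m$, put $\delta_V=1/(\sqrt n\,a(V))$. On $[V,2V]$, the denominator in $r_n(b)$ is $O(\delta_V^{-2})$. Therefore
$$\delta_V\lesssim m^{-s-1/2},\qquad m^{-2s-2b}+\sum_{V\le8m}V^{1-2b}\delta_V^2\lesssim r_n(b). \tag{4.2}$$

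#### 4.2.2 Auxiliary results

**4.1 Lemma.** *Let $\zeta=\hat\theta-\theta$. For $p\ge2$, $0<u\le8m$ and deterministic $G\in L^2(0,8m)$,*
$$N_p(\zeta(u))\lesssim\frac{(u\wedge1)^{2/p}}{\sqrt n\,a(u)},\qquad N_2\Big(\int_0^{8m}G\zeta\Big)^2\lesssim\int_0^{8m}\frac{|G|^2}{na^2}.$$

*Proof.* On $\Omega_m$, the function $z=\xi/\varphi_Y$ satisfies $|z|\le1/2$ on $[0,8m]$, and $\eta$ is positive there. Hence $\zeta=\operatorname{Im}\operatorname{Log}(1+z)$, so $|\zeta|\le2|z|$ and $|\zeta-\operatorname{Im}z|\le|z|^2$. By (A3), the average of $\mathbb E|e^{iuY_j}-1|^p$ is $O(u^2\wedge1)$. The Marcinkiewicz–Zygmund inequality gives the first bound for $z$, and hence for $\zeta$.

For the second bound we may take $G$ real. Then $\int Gz$ is the centred average of $\Gamma(Y_j)$, where $\Gamma(x)=\int_0^{8m}e^{iux}G(u)/\varphi_Y(u)\,du$. By (A3) and Plancherel's identity, its second moment is at most $2\pi R\int G^2/(na^2)$. For the remainder,
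$$N_2\Big(\int|G||z|^2\Big)\lesssim\int\frac{|G|}{na^2}\le\Big(\int\frac{G^2}{na^2}\Big)^{1/2}\big(8m\,\delta_{8m}^2\big)^{1/2}.$$
The last factor is bounded by (4.2). ∎

**4.2 Lemma.** *Assume (S2), and let $y>1$. There are constants $c_0=\tau,c_1,\dots,c_J$ such that $\vartheta(u)=\theta(u)-\sum_jc_ju^{1-j}$ has the following property. For $W\ge1$ and smooth $S$ supported in $\{1/2\le|t|\le2\}$,*
$$\Big|\int_0^\infty S(u/W)\vartheta(u)\,du\Big|\lesssim W^{-s}\|S\|_{C^{J+3}}. \tag{4.3}$$
*Moreover,*
$$\Big|\int S(u/W)e^{-iuy}\varphi(u)\,du\Big|\lesssim W^{-s-\beta}\|S\|_{C^{J+3}}. \tag{4.4}$$

*Proof.* Write $\sigma=pe^{-x}+g$ on $[0,\infty)$, where the polynomial $p$ of degree at most $\langle s\rangle$ is chosen so that $g^{(j)}(0)=0$ for $j\le\langle s\rangle$. Extended by zero, $g$ is bounded in $L^1\cap C^s(\mathbb R)$, and $|g(x)|\lesssim|x|^s$. We have
$$\theta(u)=\tau u+\beta\arctan u+\operatorname{Im}\mathcal F(pe^{-x})(u)+\operatorname{Im}\mathcal Fg(u).$$
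The third term is rational and vanishes at infinity. For $u\ge1/2$, the first three terms therefore equal $\sum_jc_ju^{1-j}+O(u^{-s-1})$. The last term contributes
$$W\int g(x)\int_0^\infty S(t)\sin(Wxt)\,dt\,dx$$
to (4.3). The inner integral is $O((1+Wx)^{-J-2}\|S\|_{C^{J+3}})$. This proves (4.3).

Next,
$$\varphi(u)=e^{i\tau u}\Sigma(u)\big(1+\mathcal F\tilde g(u)\big),\qquad \Sigma(u)=(1-iu)^{-\beta}\exp\Big(\mathcal F(pe^{-x})(u)-\int\sigma\Big),$$
where $\tilde g=\sum_{k\ge1}g^{*k}/k!$ is bounded in $C^s(\mathbb R)$. Since $|\Sigma^{(l)}(u)|\lesssim(1+|u|)^{-\beta-l}$, we can write $S(t)\Sigma(Wt)=W^{-\beta}\mathcal F\omega(t)$. All moments of $\omega$ vanish, and $|\omega(x)|\lesssim(1+|x|)^{-J-2}\|S\|_{C^{J+3}}$. With $\omega_W=W\omega(W\cdot)$, the integral in (4.4) equals
$$2\pi W^{-\beta}\big(\omega_W+\omega_W*\tilde g\big)(y-\tau).$$
Both terms in the bracket are $O(W^{-s}\|S\|_{C^{J+3}})$. For the first use $y-\tau\ge y-1>0$, and for the second use Taylor's formula. ∎

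#### 4.2.3 Proof of the main result

**The jump density.** Let $\mathcal FK=\chi$ and $K_m=mK(m\cdot)$. Replacing $\hat\theta$ by $\theta$ in $\hat\nu(y)$ gives
$$-2\tau K_m'(y)+\int\big(K_m(y-x)-K_m(y+x)\big)\,\nu(dx).$$
The kernel $K$ is a Schwartz function of integral one whose higher moments vanish. The first term is $O(m^{-s})$, and outside $(y/2,2y)$ the integrand is $O(m^{-s}(x\wedge1))$. By (S1) and Taylor's formula, the whole expression is $\nu(y)+O(m^{-s})$. Lemma 4.1 bounds the squared stochastic error by a multiple of $\sum_{V\le8m}V\delta_V^2$. Now (4.2) proves part (i).

**The drift.** By the choice of the weights,
$$m^{1-j}(\hat c_j-c_j)=\frac1m\int w_j(u/m)\big(\vartheta(u)+\zeta(u)\big)\,du .$$
Put $\Xi=m^{-s-1}+\sum_jm^{1-j}|\hat c_j-c_j|$. From (4.3), Lemma 4.1 and (4.2),
$$N_2(\Xi)\lesssim m^{-s-1},\qquad N_p(\Xi)\lesssim m^{-s-1/2}\quad(p\ge2). \tag{4.5}$$
In particular, $N_2(\hat\tau-\tau)^2\lesssim m^{-2s-4}\lesssim r_n(2)$.

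**The density.** Let $b=\beta\wedge3$ and $r=r_n(b)$. Put $\zeta_m=\chi(\cdot/4m)\zeta$. By (2.1), on $[-2m,2m]$,
$$D:=i\hat\theta+H\tilde\theta-\Psi=D_1+D_2,$$
where $D_1=i\zeta_m+H\zeta_m$ and
$$D_2(u)=\int_{4m}^\infty k(u,v)\Big(1-\chi\Big(\frac v{4m}\Big)\Big)\Big(\sum_j(\hat c_j-c_j)v^{1-j}-\vartheta(v)\Big)\,dv .$$

Let $\psi_1=\chi$, and let $\psi_W(u)=\chi(u/W)-\chi(2u/W)$ for $W\ge2$. Define
$$B_W(u)=\frac1{2\pi}\psi_W(u)e^{-iuy}\varphi(u),\qquad B=\sum_{W\le m}B_W .$$
Then
$$\hat f(y)-f(y)=\Big(\int B-f(y)\Big)+\int BD_2+\int BD_1+\mathrm{Rem}. \tag{4.6}$$
Where $|D|\le1$, the minimum in the definition of $\hat f$ is inactive, because $\operatorname{Re}\Psi\le0$. Elsewhere the exponential is bounded by $e$. So for every $p\ge2$,
$$|\mathrm{Rem}|\lesssim\int_{-2m}^{2m}\big(|\varphi||D|^2+|D|^p\big). \tag{4.7}$$
We bound the four terms of (4.6) in turn, using repeatedly that $\sum_{W\le V}W^{2-s-\beta}\lesssim V^{3-b}$.

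*Step 1: smoothing error.* By (4.4), the first term is at most
$$\sum_{W>m}\Big|\int B_W\Big|\lesssim m^{-s-\beta}\lesssim\sqrt r .$$

*Step 2: extrapolation error.* Decompose $1-\chi(v/4m)=\sum_{V\ge8m}\psi_V(v)$ and apply (4.3) to the terms containing $\vartheta$. Integrate the powers of $v$ directly. For every fixed $l\ge0$, this gives
$$\Big|\frac{d^l}{du^l}\frac{D_2(u)}{u^2}\Big|\lesssim\Xi\,m^{-2-l},\qquad|u|\le2m. \tag{4.8}$$
By (4.4), $|\int B_WD_2|\lesssim\Xi\,m^{-2}W^{2-s-\beta}$; for $W=1$ this is immediate. Summing over $W\le m$ and using (4.5),
$$N_2\Big(\int BD_2\Big)\lesssim m^{-s-1}m^{1-b}\lesssim\sqrt r .$$

*Step 3: linear stochastic error.* By (2.2) and the antisymmetry of the Hilbert transform, $\int BD_1=\int_0^{8m}G\zeta_m$, where
$$G(v)=i\big(B(v)-B(-v)\big)+\sum_{W\le m}Q_W(v),\qquad Q_W(v)=\text{p.v.}\!\int B_W(u)k(u,v)\,du .$$
Let $V\le v\le2V$. There are three ranges of $W$.

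- If $W\le V/4$, then $t\mapsto k(Wt,v)$ and its derivatives are $O(W^2/V^3)$ on the relevant support. By (4.4), $|Q_W(v)|\lesssim W^{2-s-\beta}V^{-3}$. These terms sum to $O(V^{-b})$.
- If $W\ge8V$, the same function and its derivatives are $O(1/v)$. Thus $|Q_W(v)|\lesssim W^{-s-\beta}/v$, and these terms sum to $O(V^{-\beta})$.
- For the remaining values of $W$, of which there are at most four, (2.2) and the $L^2$ bound for the Hilbert transform give
$$\|Q_W\|_{L^2(V,2V)}\lesssim\|B_W\|_{L^2}+V^{-1/2}\|B_W\|_{L^1}\lesssim V^{1/2-\beta}.$$

Hence $\int_V^{2V}|G|^2\lesssim V^{1-2b}$. On $(0,1]$, the last two arguments show that $G$ is a function of bounded $L^2$-norm plus $O(1/v)$. The first bound of Lemma 4.1 gives $N_2(\int_0^1|\zeta(v)|\,dv/v)\lesssim\delta_1$. The second bound and (4.2) now yield
$$N_2\Big(\int BD_1\Big)^2\lesssim\sum_{V\le8m}V^{1-2b}\delta_V^2\lesssim r .$$

*Step 4: remainder.* For $W\le2m$ and $p\ge2$, put
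$$M_p(W)=\Big(\frac1W\int_{-W}^WN_p(D(u))^p\,du\Big)^{1/p},\qquad\ell=\log(4m).$$
Split the integral defining $H\zeta_m$ at $v=2W$. Below this point use (2.2), the $L^p$ bound for the Hilbert transform, and $N_p(\int_0^{2W}|\zeta(v)|\,dv/v)\lesssim\ell\,\delta_{2W}$. Above it use $|k(u,v)|\lesssim W^2/v^3$. Together with Lemma 4.1, (4.5) and (4.8), this gives
$$M_p(W)\lesssim\ell\sum_{2W\le V\le8m}(W/V)^2\delta_V+(W/m)^2m^{-s-1/2}. \tag{4.9}$$

By (4.2),
$$\delta_V^2\lesssim m^{-s-1/2}V^{b-1/2}\sqrt r,\qquad m^{-2s-1}\lesssim m^{-s-1/2}m^{b-1/2}\sqrt r .$$
Since $b-1/2<4$, inequality (4.9) implies $M_4(W)^2\lesssim\ell^2m^{-s-1/2}W^{b-1/2}\sqrt r$. As $b\le\beta$,
$$N_2\Big(\int_{-2m}^{2m}|\varphi||D|^2\Big)\lesssim\sum_{W\le2m}W^{1-\beta}M_4(W)^2\lesssim\ell^2m^{-s}\sqrt r\lesssim\sqrt r .$$
Finally, (4.9) gives
$$N_2\Big(\int_{-2m}^{2m}|D|^p\Big)\lesssim m\,M_{2p}(2m)^p\lesssim m\big(\ell\,m^{-s-1/2}\big)^p,$$
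which is $O(m^{-s-b})$ for large fixed $p$. By (4.7), $N_2(\mathrm{Rem})\lesssim\sqrt r$. This proves part (ii). ∎

### 4.3 Rate results

Put $m_n=n^{1/(2s+2\beta+2\gamma+1)}$ if $\rho=0$, and $m_n=(\log n)^{1/\rho}$ if $\rho>0$.

#### 4.3.1 Upper bounds for an unknown error law

On $\mathcal P$ we have $a(u)\gtrsim(1+u)^{-\beta-\gamma}e^{-cu^\rho}$. Split the integral $r_n(b)$ at a small multiple of $m_n$. This gives $r_n(b)\lesssim m_n^{-2s-2b}$ whenever $\rho>0$ or $b<\beta+\gamma+1/2$. Since (S2) implies (S1) with a different constant, Theorem 2.5 yields all upper bounds in Theorem 2.7.

#### 4.3.2 Lower bounds

We construct pairs of subordinator models in $\mathcal P$. If the laws of one observation satisfy $n\chi^2\le1$, where $\chi^2$ denotes their chi-square divergence, then the minimax risk is at least a constant times the squared difference of the targets [21, Theorem 2.2].

**The base model.** With $q$ as in Section 4.1, take $\tau_0\in(0,1)$, $\lambda_0>0$ and
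$$\nu_0(x)=\beta e^{-x}/x+\lambda_0q(x),$$
$$\eta_0(u)=(1+u^2)^{-\gamma/2}\exp\big(-c\{(1+u^2)^{\rho/2}-1\}\big)\,\frac{1+\mathcal Fq(u)}2 .$$
The first two factors of $\eta_0$ are completely monotone in $u^2$ and smooth in $u$. They are therefore characteristic functions of Gaussian scale mixtures with all moments finite. Since $q*q\lesssim q$, the law $\Pi_0$ with transform $\eta_0$ satisfies
$$\Pi_0(dx)\gtrsim q(x)\,dx,\qquad\Pi_0*q\lesssim q. \tag{4.10}$$

The function $\varphi_0\eta_0$ and its first two derivatives are $O(\Phi)$, where $\Phi(u)=(1+|u|)^{-\beta-\gamma}$ for $\rho=0$, and $\Phi(u)=e^{-c|u|^\rho/2}$ otherwise. As $\Phi$ is integrable, the density $p_0$ of an observation is bounded. Also $p_0\gtrsim q$. For large $R$, this model belongs to $\mathcal P$ with room to spare.

**Perturbations.** Let $\nu_1=\nu_0+h$ and $\tau_1=\tau_0+t$, where $t\to0$ as $m\to\infty$ and
$$|h|\lesssim\kappa m^{-s}q,\qquad\|h\|_{C^s[0,\infty)}\lesssim\kappa,$$
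for a small constant $\kappa$. For large $m$, $\nu_1$ is nonnegative. Put $\Lambda=\Psi_1-\Psi_0$.

We either keep the noise, or *compensate* it by setting $\eta_1=\eta_0e^{-\operatorname{Re}\Lambda}$. To see that $\eta_1$ is a characteristic function, let $h_e(x)=h(|x|)/2$. Then
$$e^{-\operatorname{Re}\Lambda}=e^{\int h}(1+\mathcal Fg),\qquad g=\sum_{k\ge1}(-h_e)^{*k}/k!,\qquad|g|\lesssim\kappa m^{-s}q .$$
By (4.10), $e^{\int h}(\Pi_0+\Pi_0*g)$ is nonnegative for large $m$. It is symmetric and has mass one. With either choice of noise, the perturbed model belongs to $\mathcal P$.

The characteristic function of an observation is multiplied by $e^d$. Here $d=\Lambda$ if the noise is kept, and $d=i\operatorname{Im}\Lambda$ if it is compensated. Since $1/p_0\lesssim1+x^4$, and $\operatorname{Re}d$ and $d'$ are bounded, Plancherel's identity gives
$$\chi^2\lesssim\int\Phi^2\big(|d|^2+|d'|^2+|d''|^2\big). \tag{4.11}$$

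We take $m=m_n$ for $\rho=0$, and $m=Am_n$ with $A$ large for $\rho>0$. By (4.11), each of the following conditions ensures $n\chi^2\le1$ for small $\kappa$ and large $n$:

- for $\rho=0$, the right side of (4.11) is $O(\kappa^2m^{-2s-2\beta-2\gamma-1})$;
- for $\rho>0$, $d$ vanishes on $[-m,m]$.

**(a) An interior perturbation.** Let $\omega$ be a real Schwartz function with $\mathcal F\omega$ supported in $\{1\le|u|\le2\}$. For $x_0>0$, set
$$h(x)=\kappa m^{-s}\{\omega(m(x-x_0))-\omega(-m(x+x_0))\},\qquad x>0.$$
This is the restriction of an odd function. Hence $\operatorname{Im}\Lambda$ is supported in $\{m\le|u|\le2m\}$, which settles $\rho>0$ with compensated noise.

For every $N$, the function $h$, extended by zero, differs from $\tilde h=\kappa m^{-s}\omega(m(\cdot-x_0))$ by $O(\kappa m^{-N}q)$. Thus
$$\Lambda(u)=\kappa m^{-s-1}e^{iux_0}\mathcal F\omega(u/m)+O(\kappa m^{-N}),$$
and the error bound persists under two differentiations. This settles $\rho=0$ with the noise kept.

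For $x_0=y$ and $\omega(0)\ne0$, the values of $\nu(y)$ differ by order $m^{-s}$.

For the density, take $x_0=y-\tau_0$. Expanding the convolution exponential of $h$ and replacing $h$ by $\tilde h$ gives
$$f_1(y)-f_0(y)=\frac1{2\pi}\int e^{-iuy}\varphi_0(u)\big(e^{\mathcal F\tilde h(u)}-1\big)\,du+O(m^{-N}).$$
As $|u|\to\infty$, we have $\varphi_0(u)\sim C_0e^{i\tau_0u}(-iu)^{-\beta}$ with $C_0>0$. Choose $\mathcal F\omega(v)$ to be $(-iv)^\beta$ times a nonzero, nonnegative even bump function. Then the difference has order $m^{-s-\beta}$.

**(b) The drift.** For $\rho>0$, take $h(x)=\kappa m^{-s}K'(mx)$ and $t=\kappa m^{-s-2}/2$, and compensate the noise. Integration by parts gives $\operatorname{Im}\Lambda(u)=tu(1-\chi(u/m))$, which vanishes on $[-m,m]$.

For $\rho=0$, keep the noise. Fix $N>\beta+\gamma+2$, and choose $\omega\in C_c^\infty(0,1)$ with $\int x\omega=-1$ and $\int x^j\omega=0$ for $j=0,2,3,\dots,N$. Take $h=\kappa m^{-s}\omega(m\cdot)$ and $t=\kappa m^{-s-2}$. Then
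$$\Lambda(u)=\kappa m^{-s-1}\big(\mathcal F\omega(u/m)+iu/m\big).$$
This function and its first two derivatives are $O(\kappa m^{-s-1}\min\{|u/m|^{N-2},|u/m|\})$. Since $\beta+\gamma>3/2$, (4.11) has the required order.

In both cases the drifts differ by order $m^{-s-2}$.

**(c) Moving variance between signal and noise.** Let $\beta>3$. Take a nonzero $w\ge0$ in $C_c^\infty(1,2)$, and put $\omega(x)=\frac2\pi\int w(v)\sin(vx)\,dv$. Then $\int_0^\infty\omega(x)\sin(vx)\,dx=w(v)$ for $v\ge0$, and
$$\int_0^\infty x\omega(x)\,dx=0,\qquad I:=\int_0^\infty x^2\omega(x)\,dx=-\frac4\pi\int w(v)v^{-3}\,dv\ne0 .$$
Let $h=\kappa m^{-s}\omega(m\cdot)$ on $(0,\infty)$ and $t=0$, and compensate the noise. Then
$$d(u)=i\kappa m^{-s-1}\operatorname{sgn}(u)\,w(|u|/m),$$
so $n\chi^2\le1$ for every $\rho$.

On the other hand, $m^{s+3}\Lambda(u)\to-\kappa Iu^2/2$ pointwise, and $m^{s+3}|\Lambda(u)|\lesssim u^2$. Since $u^2\varphi_0$ is integrable and $\Lambda$ is bounded, dominated convergence gives
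$$m^{s+3}\big(f_1(y)-f_0(y)\big)\longrightarrow\tfrac12\kappa I\,f_0''(y).$$
The second derivative of a Gamma density has at most two zeros in $(0,\infty)$. Choose $\tau_0$ so that $y-\tau_0$ avoids them, and then choose $\lambda_0$ small. Then $f_0''(y)\ne0$, and the targets differ by order $m^{-s-3}$.

Parts (a)–(c) complete the proof of Theorem 2.7. For $\rho=0$, parts (a) and (b) keep the noise, so they also bound $\mathcal R_n^0$ from below.

**(d) Known noise with $0<\rho\le1$.** Keep the noise and take
$$h(x)=\kappa m^{-s}\cos(m(x-y))e^{-m(x-y)^2},\qquad x>0.$$
The transform of this function on the whole line consists of two Gaussians centred at $\pm m$, of variance $2m$. Restricting to $x>0$ changes it by an amount exponentially small in $m$. Hence $\Lambda,\Lambda',\Lambda''$ are bounded on $\mathbb R$ and are $O(e^{-c'm})$ on $[-m/2,m/2]$, for some $c'>0$.

By (4.11), after decreasing $c'$, we have $\chi^2\lesssim e^{-c'm}+e^{-c'm^\rho}$. Since $\rho\le1$, this is $o(1/n)$ for large $A$. Therefore $\mathcal R_n^0(\nu(y))\gtrsim m_n^{-2s}$.

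### 4.4 Proof of Theorem 3.1

In view of Section 4.3, only two upper bounds remain.

**The density for $\rho=0$.** Use the deconvolution estimator
$$\frac1{2\pi}\int\chi(u/m_n)e^{-iuy}\,\frac{\hat\varphi(u)}{\eta(u)}\,du .$$
By (4.4), its bias is $O(m_n^{-s-\beta})$. By (A3) and Plancherel's identity, its variance is $O(m_n^{2\gamma+1}/n)=O(m_n^{-2s-2\beta})$. This proves (iii).

**The jump density for $\rho>1$.** We use analytic continuation, an idea that appears in deconvolution in [12]. We may assume $1/\rho<\lambda<(1+\rho)/(2\rho)$. Let $M=(\log n)^\lambda$. Let $U$ be a small multiple of $(\log n)^{1/\rho}$, so that $|\eta|\ge n^{-1/8}$ on $[-U,U]$ for large $n$.

From a countable dense set of signals satisfying (A1) and (S2), select $\varphi^\circ=e^{\Psi^\circ}$ minimising $\sup_{|u|\le U}|\varphi^\circ-\hat\varphi/\eta|$ up to $1/n$. By (4.1), with probability $1-O(1/n)$,
$$\sup_{|u|\le U}|\varphi^\circ(u)-\varphi(u)|\le3n^{-1/4}.$$

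The difference $\varphi^\circ-\varphi$ is analytic and bounded by $2$ in the upper half-plane. For $|u|\le2M$, the harmonic measure of $[-U,U]$ at $u+i$ is at least a constant times $U/M^2$. The two-constants theorem gives
$$|(\varphi^\circ-\varphi)(u+i)|\lesssim\exp\big(-c'UM^{-2}\log n\big),$$
which is $O(M^{-N})$ for every $N$.

By (S2), $|\varphi(u+i)|\gtrsim(1+|u|)^{-\beta}$. Since $\Psi^\circ(i)-\Psi(i)$ is real, continuity shows that $(\Psi^\circ-\Psi)(u+i)$ is also $O(M^{-N})$ on $|u|\le2M$, for every $N$.

Finally, the kernel argument of Section 4.2.3 gives
$$\frac1{2\pi}\int\chi(u/M)e^{-iuy}\Psi(u+i)\,du=\int\big(e^{-x}K_M(y-x)-K_M(y)\big)\nu(dx)+O(M^{-s})=e^{-y}\nu(y)+O(M^{-s}),$$
and the same holds for $\Psi^\circ$. Hence $|\nu^\circ(y)-\nu(y)|\lesssim M^{-s}$ with probability $1-O(1/n)$. Both values are bounded, so the squared risk is $O(M^{-2s})$. As $\lambda>1/\rho$, this is $o(\mathcal R_n(\nu(y)))$, which completes the proof of (i). ∎
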